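# On the Power of Adaptivity in Learning Symmetric Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples adaptive data collection can save when a function from a bounded, symmetric, convex class is observed in Gaussian noise. The task may be estimation in any seminorm, or the selection of a best arm or policy. Our positive result is a reduction: if some adaptive learner has error $\varepsilon$ after $n$ samples, then $O(n^2)$ samples from a fixed design give error $O(\varepsilon)$, regardless of the size of the domain or the class. For classes of dimension $d$, $O(n\sqrt d)$ samples give error $O(\varepsilon\log\log d)$. Neither exponent can be improved. Our negative result shows that limited adaptivity offers almost no trade-off: on an explicit class, every learner with at most $cn/\log^3 n$ rounds needs $\Omega(n^2/\log^4 n)$ samples.

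## 1 Introduction

Adaptive experiments require outcomes to be observed before further measurements are chosen, which is often slow or impractical. It is therefore important to know how much is lost by fixing all measurements in advance. For arbitrary function classes the loss can be exponential. However, many standard classes are norm balls, including kernel, smoothness, $\ell_1$ and Barron classes, and so are symmetric and convex.

For such classes there is a classical answer when measurements are exact and learners are deterministic: adaptivity reduces the estimation error by a factor of at most two (Bakhvalov, 1971; Gal and Micchelli, 1980; Traub and Woźniakowski, 1980). This does not extend to randomized learners, for which the gap in sample size can be exponential (Kunsch et al., 2024). Under statistical noise, Maiti et al. (2026) recently found a polynomial gap in linear bandits. To our knowledge, it was open whether the noisy gap is always polynomial for symmetric convex classes, how large it can be, and whether a few rounds of adaptivity remove it.

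In this paper we answer all three questions, as summarized in Table 1.

| | Setting | Samples needed without full adaptivity | Reference |
|---|---|---|---|
| 1 | Noiseless, deterministic | $n$ | Classical |
| 2 | Noiseless, randomized | Can be exponential in $n$ | Kunsch et al. (2024) |
| 3 | Noisy linear bandits | Examples up to about $n^{3/2}$ | Maiti et al. (2026) |
| 4 | Noisy, symmetric and convex | $\Theta(n^2)$ | **Theorem 1, Proposition 1** |
| 5 | Row 4 in dimension $d$ | $\Theta(n\sqrt d)$ | **Theorem 2, Proposition 1** |
| 6 | Row 4 with up to $cn/\log^3 n$ rounds | $\tilde\Theta(n^2)$ | **Theorem 3** |

*Table 1: Worst-case cost of matching an adaptive learner that uses $n$ samples, up to a constant factor in the error. The upper bound in Row 5 loses a factor $O(\log\log d)$ instead.*

**Algorithmic contribution: planning on pure noise.** Our algorithm, NullPlan, simulates the adaptive learner on the zero function and uses the resulting queries as its design.

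**Analytical contribution: estimation without covering numbers.** This design can detect any single relevant difference between two functions. Passing from detection to estimation normally costs the metric entropy of the class, which $n$ does not control. We avoid this cost by applying the adaptive learner a second time, in the analysis only, to the estimation error itself.

**Implications: positive results.** Adaptivity saves at most a square root in regression, best-arm identification and contextual policy learning over any bounded symmetric convex class. No bound on the number of actions, the eluder dimension or the covering number is needed.

**Implications: negative results.** The quadratic gap is attained, and it can persist until the number of rounds is within logarithmic factors of $n$. If either symmetry or convexity is dropped, the gap can be exponential.

**Related work.** Whether adaptivity helps randomized algorithms on symmetric convex classes was a long-standing question (Novak and Woźniakowski, 2008, Open Problem 20), answered affirmatively by Heinrich (2024). Krieg et al. (2024, 2026) and Krieg (2026) bound the ratio of *errors* at comparable numbers of noiseless measurements. Their results concern unrestricted linear measurements, or function values for uniform approximation and optimization. Krieg et al. (2024) highlight general problems with function values as open. We treat the noisy counterpart of that question and compare *sample sizes*.

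With noise, limits on adaptivity are known for Gaussian priors (Kadane et al., 1988), Hölder classes (Castro et al., 2005) and sparse vectors (Arias-Castro et al., 2013). Zanette et al. (2021) and Pacchiano et al. (2023) give non-adaptive designs for contextual bandits, with guarantees in terms of structural parameters. For convex model classes, Chen et al. (2024) place the sample complexity between the sum and the product of a testing term and an entropy term. Theorem 1 has a similar product form, but their upper bound uses an adaptive algorithm.

Running an algorithm on the zero input is the device behind Row 1. Chen et al. (2022) use it in reinforcement learning, with zero reward on a class of differences. Our Lemma 2 is a noisy version of this device, and Lemma 3 uses the mutual information method of Russo and Zou (2016) and Xu and Raginsky (2017).

## 2 Preliminaries

**Observation model.** Let $\mathcal X$ be a finite set. None of our upper bounds depends on its size. Let $\mathcal P$ be a finite set of distributions on $\mathcal X$, called *experiments*, whose supports cover $\mathcal X$. The unknown function $f$ belongs to a known class $\mathcal F$. At step $t$ the learner picks $P_t\in\mathcal P$ and observes
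$$x_t\sim P_t,\qquad y_t=f(x_t)+\xi_t,$$
where the $\xi_t$ are independent $\mathcal N(0,1)$ variables. We speak of *point queries* when $\mathcal P$ consists of all point masses.

Learners may randomize. An *$r$-round* learner collects its samples in at most $r$ batches, choosing each batch and its size from the outcomes of earlier batches. A one-round learner is *non-adaptive*. A *design* is a distribution $\mu\in\operatorname{conv}\mathcal P$. We write $\langle g,h\rangle_\mu=\mathbb E_\mu[gh]$ and $\|g\|_\mu^2=\langle g,g\rangle_\mu$.

**Learning tasks.** We consider two kinds of task, each with an associated seminorm $\rho$ on $\mathbb R^{\mathcal X}$.

- *Estimation.* The seminorm $\rho$ is given. The learner outputs $\hat f$ and incurs loss $\rho(\hat f-f)$.
- *Selection.* A finite set $\mathcal Z$ of linear functionals is given. The learner outputs $\hat z\in\mathcal Z$ and incurs loss $\max_z z(f)-\hat z(f)$. Here we set $\rho(g)=\max_z z(g)-\min_z z(g)$.

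The *risk* of a learner is the supremum over $f\in\mathcal F$ of its expected loss. *Best-arm identification* is selection with point queries and the functionals $f\mapsto f(x)$.

**Assumption 1** (Symmetric convex class). $\mathcal F\subseteq[-1,1]^{\mathcal X}$ is nonempty, closed and convex, and $\mathcal F=-\mathcal F$.

## 3 NullPlan algorithm and results

Throughout this section, $\mathsf A$ is an adaptive learner that uses $n\ge1$ samples and has risk at most $\varepsilon>0$. We first put both kinds of task in a common form.

**Definition 1** (Witness procedure). The procedure $\mathsf W$ takes $2n$ samples and outputs a linear functional $\varphi$ with $|\varphi|\le\rho$.

- For estimation, it runs $\mathsf A$ to obtain $\hat f$ and takes $n$ further arbitrary samples. It outputs the minimum-norm subgradient $\varphi$ of $\rho$ at $\hat f$, so that $\varphi(\hat f)=\rho(\hat f)$.
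- For selection, it runs $\mathsf A$ to obtain $\hat z$, and runs it again with all responses negated to obtain $\hat z'$. It outputs $\varphi=\hat z-\hat z'$.

Fix a basis of $\operatorname{span}\mathcal F$, and let $G(\mu)$ be its Gram matrix in $L_2(\mu)$. A *D-optimal design* maximizes $\det G(\mu)$ over all designs.

> **Algorithm 1: NullPlan$(\mathsf A,\varepsilon,N)$**
>
> *Planning phase, without observations of $f$.*
> 1. Simulate $\mathsf W$ on the zero function. Let $\mu_0$ be the law of $x_t$ for a uniformly random $t\le2n$.
> 2. Set $\mu=(\mu_0+\mu_1)/2$, where $\mu_1$ is a D-optimal design.
>
> *Estimation phase.*
>
> 3. Collect $D=(x_i,y_i)_{i\le N}$ in one batch, with the $x_i$ drawn i.i.d. from $\mu$.
> 4. Compute $\hat f(D)$ with an $\mathcal F$-valued estimator that minimizes $\sup_{f\in\mathcal F}\mathbb E\,\rho(\hat f-f)$ to within $\varepsilon$.
> 5. Return $\hat f$ for estimation, or $\hat z\in\arg\max_z z(\hat f)$ for selection.

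**Remark.** Our results are statistical, and Step 4 need not be computationally efficient. The component $\mu_1$ is needed only for Theorem 2.

### 3.1 Main result for general classes

Let $b=\sup\{\|g\|_\infty: g\in\mathcal F,\ \rho(g)\le4\varepsilon\}$, so that $b\le1$.

**Theorem 1** (Dimension-free bound). *Under Assumption 1, NullPlan has risk at most $30\varepsilon$ for every positive integer $N\ge128\,b^2n^2$. In particular, $N=128n^2$ suffices.*

By Row 2 of Table 1, no such statement holds without noise. The proof uses the noise to limit the information that $\mathsf A$ can obtain from each sample.

#### 3.1.1 NullPlan for bandits and experiment planning

When the loss controls the function at every point, the bound improves for small $\varepsilon$.

**Corollary 1.** *Under Assumption 1, NullPlan has risk at most $30\varepsilon$ with $\lceil2048\,\varepsilon^2n^2\rceil$ samples for estimation in the supremum norm, and with $O(\varepsilon^2n^2+n\log(2n))$ samples for best-arm identification.*

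Theorem 1 also covers contextual bandits with a known context distribution. Take $\mathcal X$ to be the set of context-action pairs. Each deterministic policy defines an experiment, and its value is a linear functional of the reward function. Hence, for any target policy class, a single logging policy is within a quadratic factor of the best adaptive learner.

### 3.2 Main result for finite-dimensional classes

**Theorem 2** (Dimension-dependent bound). *Let Assumption 1 hold, and let $d=\dim\operatorname{span}\mathcal F\ge1$. For every integer $j\ge0$, NullPlan has risk at most $(11+4j)\varepsilon$ whenever*
$$N\ge64\,n\,d^{\frac12+\frac1{2^{j+2}-2}}.$$
*In particular, $N\ge91\,n\sqrt d$ suffices for $j=\lceil\log_2\log_2(2d)\rceil$.*

The theorem applies to every bounded symmetric convex body, with no Euclidean structure assumed. Any exponent above $1/2$ is achieved with only a constant-factor loss in accuracy.

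### 3.3 Intuition and proof sketch for NullPlan

Suppose that $g\in\mathcal F$ has $\|g\|_\mu^2\ll1/n$. Then $\mathsf W$ behaves almost identically on $g$, $0$ and $-g$. Since it succeeds on both $g$ and $-g$, we must have $\rho(g)=O(\varepsilon)$.

Now fix a prior, and let $g_0$ be half the difference between $f$ and a posterior sample given $D$. We want to show that $\rho(g_0)$ is small. The previous observation does not apply directly, because $N$ samples may be far too few to make $\|g_0\|_\mu$ small.

We therefore run $\mathsf W$ on $g_0$, obtain a transcript $U$, and consider $g_1=\mathbb E[g_0\mid U]$. This function lies in $\mathcal F$ by convexity. It is nearly as large as $g_0$ in $\rho$, because the witness $\varphi$ is linear and determined by $U$. Finally, $U$ carries only $O(n)$ nats, which forces $\mathbb E\|g_1\|_\mu^2=O(n/N)$. This is below $1/n$ once $N\gtrsim n^2$.

In finite dimension, a function of smaller norm also reveals less information. Repeating the construction then shrinks the norm rapidly, which gives Theorem 2. The full proofs are in Appendix A.

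## 4 Hardness results for limited adaptivity

We begin with a simple example showing that $n^2$ and $n\sqrt d$ are the right orders.

**Proposition 1.** *For every $k$ there is a selection task satisfying Assumption 1, with $d=k^2$, for which the following hold. For every $\varepsilon\in(0,1)$, some adaptive learner has risk at most $\varepsilon$ with $O(k\varepsilon^{-4}\log(2/\varepsilon))$ samples. Every non-adaptive learner with $N$ samples has risk at least $1-N/k^2$.*

In this example, as in that of Maiti et al. (2026), the learner locates a promising block and then samples inside it. One might therefore expect that $r$ rounds always reduce the cost, perhaps to $n^{1+1/r}$ or at least to $n^2/r$. Our main hardness result rules out any such trade-off.

**Theorem 3.** *Let $\varepsilon\in(0,1)$, and let $q\ge100/\varepsilon^2$ be a power of two. There is a best-arm identification task satisfying Assumption 1 such that:*

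1. *some adaptive learner has risk at most $\varepsilon$ with $O(\varepsilon^{-5}q\log^2q)$ samples;*
2. *every learner with at most $q/\log_2q$ rounds and at most $q^2/32$ samples has risk at least $4/5$.*

Fix any small constant $\varepsilon$, and let $n=\Theta(q\log^2q)$. With up to $cn/\log^3n$ rounds, even risk $1/2$ then requires $\Omega(n^2/\log^4n)$ samples. Theorem 1 achieves $O(n^2)$ with a single round.

Finally, both structural conditions in Assumption 1 are needed.

**Proposition 2.** *For every $L$ and $\varepsilon\in(0,1)$ there are a convex class and a symmetric class, both bounded by one, with the following property. Adaptive best-arm identification achieves risk $\varepsilon$ with $O(\varepsilon^{-5}L\log(2L/\varepsilon))$ samples, while every non-adaptive learner with fewer than $2^{L-2}$ samples has risk at least $1/2$.*

The constructions and proofs are in Appendix B.

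## 5 Conclusion and discussion

For bounded symmetric convex classes observed in Gaussian noise, the largest gap between adaptive and non-adaptive sample complexity is quadratic, and closing it can require nearly full adaptivity. We do not know whether the $\log\log d$ loss in Theorem 2 is necessary. Our estimator also comes from a minimax argument, which leaves a computational question:

**Does a polynomial-time adaptive learner for a symmetric convex class always yield a polynomial-time non-adaptive one?**

## References

- K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. *COLT*, 2011.
- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- N. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.*, 1971.
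- R. Castro, R. Willett, R. Nowak. Faster rates in regression via active learning. *NeurIPS*, 2005.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
- J. Chen, A. Modi, A. Krishnamurthy, N. Jiang, A. Agarwal. On the statistical efficiency of reward-free exploration in non-linear RL. *NeurIPS*, 2022.
- G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- S. Gal, C. Micchelli. Optimal sequential and non-sequential procedures for evaluating a functional. *Applicable Analysis*, 1980.
- S. Heinrich. Randomized complexity of parametric integration and the role of adaption I. *J. Complexity*, 2024.
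- J. Kadane, G. Wasilkowski, H. Woźniakowski. On adaption with noisy information. *J. Complexity*, 1988.
- S. Kakade, A. Ng. Online bounds for Bayesian algorithms. *NeurIPS*, 2004.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.
- D. Krieg, E. Novak, M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.
- D. Krieg, E. Novak, M. Ullrich. On the power of adaption and randomization 2: Non-symmetric convex sets. arXiv:2610.33733, 2026.
- R. Kunsch, E. Novak, M. Wnuk. Randomized approximation of summable sequences: adaptive and non-adaptive. *J. Approx. Theory*, 2024.
- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
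- E. Novak. Optimal recovery and $n$-widths for convex classes of functions. *J. Approx. Theory*, 1995.
- E. Novak, H. Woźniakowski. *Tractability of Multivariate Problems, Volume I*. EMS, 2008.
- A. Pacchiano, J. Lee, E. Brunskill. Experiment planning with function approximation. *NeurIPS*, 2023.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- V. Shoup. Lower bounds for discrete logarithms and related problems. *EUROCRYPT*, 1997.
- J. Traub, H. Woźniakowski. *A General Theory of Optimal Algorithms*. Academic Press, 1980.
- A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- A. Zanette, K. Dong, J. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

## Appendix A: NullPlan results

The standard facts (F1)–(F4) used below are stated in Appendix C.

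The *transcript* of $\mathsf W$ consists of its internal randomness and all its observations, so it determines $\varphi$. For any $g\in\mathbb R^{\mathcal X}$, let $Q_g$ be the law of the transcript when the unknown function is $g$, and let $\mathbb E_g$ be the corresponding expectation. The chain rule gives
$$\mathrm{KL}(Q_g\|Q_{g'})=\frac12\,\mathbb E_g\sum_{t=1}^{2n}\big(g(x_t)-g'(x_t)\big)^2.\tag{1}$$

### A.1 Properties of the planning phase

**Lemma 1.** *For every $g\in\mathcal F$, we have $\mathbb E_g\,\varphi(g)\ge\rho(g)-2\varepsilon$.*

*Proof.* For estimation,
$$\varphi(g)\ge\rho(\hat f)-\rho(\hat f-g)\ge\rho(g)-2\rho(\hat f-g),$$
and we take expectations. For selection, the second run is distributed as a run on $-g\in\mathcal F$. Hence $\mathbb E_g\hat z(g)\ge\max_zz(g)-\varepsilon$ and $\mathbb E_g\hat z'(g)\le\min_zz(g)+\varepsilon$. Subtracting gives the result. ∎

For a random function $g\in\mathcal F$, define
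$$a(g)=4\sqrt{n\,\mathbb E\|g\|_\mu^2}.$$

**Lemma 2.** *Every $g\in\mathcal F$ satisfies $\rho(g)\le4\varepsilon\max\{1,4\sqrt n\|g\|_\mu\}$. Consequently, every random $g\in\mathcal F$ with $a(g)\le1$ satisfies $\mathbb E\rho(g)\le5\varepsilon$.*

*Proof.* First suppose that $4\sqrt n\|g\|_\mu\le1$. By (1) and $\mu_0\le2\mu$,
$$\mathrm{KL}(Q_0\|Q_{\pm g})=n\|g\|_{\mu_0}^2\le\tfrac18.$$
By Pinsker's inequality, $Q_g$ and $Q_{-g}$ are each within total variation distance $1/4$ of $Q_0$, and so within $1/2$ of each other. The variable $\varphi(g)$ takes values in $[-\rho(g),\rho(g)]$. Applying Lemma 1 to $g$ and $-g$, we obtain
$$2\rho(g)-4\varepsilon\le\mathbb E_g\varphi(g)-\mathbb E_{-g}\varphi(g)\le\rho(g).$$
Thus $\rho(g)\le4\varepsilon$. If instead $4\sqrt n\|g\|_\mu>1$, apply this argument to $g/(4\sqrt n\|g\|_\mu)\in\mathcal F$.

The second statement follows from $\max\{1,s\}\le1+s^2/4$. ∎

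### A.2 Properties of the estimation phase

Fix a prior $\nu$ on $\mathcal F$. Draw $f\sim\nu$ and then the data $D$. Let $f'$ be a posterior sample, conditionally independent of $f$ given $D$. The *residual* is
$$g_0=(f-f')/2,$$
which lies in $\mathcal F$ by Assumption 1.

**Reduction to the residual.** We claim that
$$\text{risk of NullPlan}\ \le\ \varepsilon+2\sup_\nu\mathbb E\rho(g_0).\tag{2}$$
The posterior mean $\bar f=\mathbb E[f'\mid D]$ takes values in $\mathcal F$. By Jensen's inequality, $\mathbb E\rho(f-\bar f)\le2\mathbb E\rho(g_0)$.

The expected $\rho$-error of an $\mathcal F$-valued estimator is convex in the estimator. It is also continuous in $f$, because the loss is bounded and Lipschitz and the law of $D$ is continuous in total variation. Its average under $\nu$ is therefore linear and continuous on the weakly compact set of priors. By (F4), the minimax $\rho$-error is at most $2\sup_\nu\mathbb E\rho(g_0)$. This proves (2) for estimation.

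For selection, let $z^*$ be optimal for $f$. Then
$$z^*(f)-\hat z(f)\le z^*(f-\hat f)-\hat z(f-\hat f)\le\rho(f-\hat f),$$
so (2) holds there as well.

**Lemma 3.** *Let $U$ be conditionally independent of $(f,f',D)$ given $g_0$, and let $h=\mathbb E[g_0\mid U]$. Then $h\in\mathcal F$ and*
$$a(h)^2\le\frac{128\,n\,I(g_0;U)}{N}.$$

*Proof.* We have $h\in\mathcal F$ because $\mathcal F$ is closed and convex.

Temporarily fix $h,f\in\mathcal F$ and $\lambda=\pm1/4$. For one observation,
$$\mathbb E[e^{\lambda h(x)y}\mid x]=e^w,\qquad w=\lambda h(x)f(x)+\tfrac12\lambda^2h(x)^2.$$
Since $|w|\le\frac98|\lambda h(x)|\le1$,
$$e^w\le1+w+w^2\le1+\lambda h(x)f(x)+2\lambda^2h(x)^2.$$
Averaging over $x\sim\mu$ gives $\mathbb Ee^{\lambda h(x)y}\le\exp(\lambda\langle h,f\rangle_\mu+\|h\|_\mu^2/8)$. Hence the functions
$$\Psi_\pm(h,f,D)=\pm\frac14\sum_{i=1}^N\big(h(x_i)y_i-\langle h,f\rangle_\mu\big)-\frac N8\|h\|_\mu^2$$
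satisfy $\mathbb E_{f,D}\,e^{\Psi_\pm(h,f,D)}\le1$ for every fixed $h\in\mathcal F$.

Now let $h=\mathbb E[g_0\mid U]$. The pairs $(f,D)$ and $(f',D)$ have the same law. By (F2) and data processing,
$$\mathbb E\Psi_-(h,f,D)\le I(g_0;U),\qquad\mathbb E\Psi_+(h,f',D)\le I(g_0;U).$$
When we add these inequalities, the terms involving the data cancel:
$$\frac N2\,\mathbb E\langle h,g_0\rangle_\mu-\frac N4\,\mathbb E\|h\|_\mu^2\le2I(g_0;U).$$
Conditioning on $U$ shows that $\mathbb E\langle h,g_0\rangle_\mu=\mathbb E\|h\|_\mu^2$. Thus $\mathbb E\|h\|_\mu^2\le8I(g_0;U)/N$, as required. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix a prior. Let $s=\min\{1,4\varepsilon/\rho(g_0)\}$, with $s=1$ when $\rho(g_0)=0$. Run $\mathsf W$ on $sg_0\in\mathcal F$ with fresh randomness. Let $U$ be its transcript and $\varphi$ its output, and set $h=\mathbb E[g_0\mid U]$. We prove two claims.

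**Claim 1.** $\mathbb E\rho(g_0)\le2\,\mathbb E\rho(h)+4\varepsilon$.

**Claim 2.** $a(h)\le1$.

**Proof of Claim 1.** Apply Lemma 1 to $sg_0$ and divide by $s$:
$$\mathbb E[\varphi(g_0)\mid g_0]\ge\rho(g_0)-\frac{2\varepsilon}{s}=\rho(g_0)-\max\Big\{2\varepsilon,\frac{\rho(g_0)}2\Big\}\ge\frac{\rho(g_0)}2-2\varepsilon.$$
Since $\varphi$ is linear and determined by $U$, we also have $\mathbb E\varphi(g_0)=\mathbb E\varphi(h)\le\mathbb E\rho(h)$.

**Proof of Claim 2.** We have $\rho(sg_0)\le4\varepsilon$, so $\|sg_0\|_\infty\le b$. By (F1) and (1),
$$I(g_0;U)\le\mathbb E\,\mathrm{KL}(Q_{sg_0}\|Q_0)\le nb^2.$$
Lemma 3 now gives $a(h)^2\le128b^2n^2/N\le1$.

The two claims and Lemma 2 give $\mathbb E\rho(g_0)\le14\varepsilon$. By (2), the risk is at most $29\varepsilon$. ∎

*Proof of Corollary 1.* For the supremum norm we have $b\le4\varepsilon$.

For best-arm identification, $\rho(sg_0)\le4\varepsilon$ means that $sg_0$ is uniformly within $2\varepsilon$ of a constant in $[-1,1]$. Take a set $C$ of at most $\sqrt n+2$ constants that approximates $[-1,1]$ to within $n^{-1/2}$. Let $\bar Q$ be the uniform mixture of $Q_c$ over $c\in C$. Since $\bar Q\ge Q_c/|C|$ for each $c$, (F1) and (1) give
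$$I(g_0;U)\le\log|C|+n(2\varepsilon+n^{-1/2})^2=O(n\varepsilon^2+\log(2n)).$$
Use this bound in the proof of Claim 2. ∎

### A.4 Proof of Theorem 2

The matrix $G(\mu_1)$ is nonsingular because the supports of the experiments cover $\mathcal X$. First-order optimality of $\log\det$ gives $\operatorname{tr}(G(\mu_1)^{-1}G(P))\le d$ for every $P\in\mathcal P$ (Kiefer and Wolfowitz, 1960).

Let $\psi=(\psi_1,\dots,\psi_d)$ be an $L_2(\mu)$-orthonormal basis of $\operatorname{span}\mathcal F$. Since $G(\mu)\succeq G(\mu_1)/2$,
$$\mathbb E_\mu\|\psi\|_2^2=d,\qquad\mathbb E_P\|\psi\|_2^2\le2d\quad\text{for all }P\in\mathcal P.\tag{3}$$
We identify $g=\theta^\top\psi$ with $\theta$, so that $\|g\|_\mu=\|\theta\|_2$. The next lemma uses a Gaussian comparison as in Kakade and Ng (2004).

**Lemma 4.** *If $U$ is the transcript of $\mathsf W$ on a random $g\in\mathcal F$, then $I(g;U)\le a(g)\sqrt d/2$.*

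*Proof.* Fix $\lambda>0$, and let $\bar Q$ be the mixture of $Q_{\theta'}$ over $\theta'\sim\mathcal N(0,\lambda^{-1}I_d)$. For fixed $\theta$, compare two laws of $(\theta',U)$:

- in the first, $\theta'\sim\mathcal N(\theta,\lambda^{-1}I_d)$ and, independently, $U\sim Q_\theta$;
- in the second, $\theta'\sim\mathcal N(0,\lambda^{-1}I_d)$ and $U\sim Q_{\theta'}$.

Data processing, the chain rule, (1) and (3) give
$$\mathrm{KL}(Q_\theta\|\bar Q)\le\frac\lambda2\|\theta\|_2^2+\frac1{2\lambda}\mathbb E_\theta\sum_{t=1}^{2n}\|\psi(x_t)\|_2^2\le\frac\lambda2\|\theta\|_2^2+\frac{2nd}\lambda.$$
Average over $\theta$, apply (F1) and optimize $\lambda$. This gives $I(g;U)\le2\sqrt{nd\,\mathbb E\|g\|_\mu^2}$. ∎

*Proof of Theorem 2.* Fix a prior and set $U_0=g_0$. For $k\ge0$, run $\mathsf W$ on $g_k$ with fresh randomness. Call its transcript $U_{k+1}$ and its output $\varphi_{k+1}$, and set
$$g_{k+1}=\mathbb E[g_0\mid U_{k+1}].$$
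Write $a_k=a(g_k)$ and $\kappa=N/(64n\sqrt d)$. We prove three claims.

**Claim 1.** $\mathbb E\rho(g_{k+1})\ge\mathbb E\rho(g_k)-2\varepsilon$.

**Claim 2.** $a_{k+1}^2\le a_k/\kappa$.

**Claim 3.** $a_0^2\le\sqrt d/\kappa$.

**Proof of Claim 1.** Given $U_k$, the transcript $U_{k+1}$ is independent of $g_0$. Hence $\mathbb E[g_0\mid U_k,U_{k+1}]=g_k$. By linearity and Lemma 1,
$$\mathbb E\rho(g_{k+1})\ge\mathbb E\varphi_{k+1}(g_{k+1})=\mathbb E\varphi_{k+1}(g_0)=\mathbb E\varphi_{k+1}(g_k)\ge\mathbb E\rho(g_k)-2\varepsilon.$$

**Proof of Claim 2.** Data processing and Lemma 4 give
$$I(g_0;U_{k+1})\le I(g_k;U_{k+1})\le a_k\sqrt d/2.$$
Lemma 3 applies to $U_{k+1}$ and yields $a_{k+1}^2\le64n\sqrt d\,a_k/N$.

**Proof of Claim 3.** The estimator $N^{-1}\sum_iy_i\psi(x_i)$ is unbiased for the coefficients of $f$. By (3) and $\mathbb E[y^2\mid x]\le2$, its mean squared error is at most $2d/N$. The posterior mean does at least as well, so
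$$\mathbb E\|g_0\|_\mu^2=\tfrac12\mathbb E\|f-\bar f\|_\mu^2\le d/N.$$
Therefore $a_0^2\le16nd/N\le\sqrt d/\kappa$.

Claim 2 says that $\kappa a_{k+1}\le\sqrt{\kappa a_k}$. Together with Claim 3, this gives
$$\kappa a_j\le\big(\kappa^{1/2}d^{1/4}\big)^{2^{-j}}.$$
The right-hand side is at most $\kappa$ when $\kappa\ge d^{1/(2^{j+2}-2)}$, which is our assumption on $N$. Thus $a_j\le1$. Lemma 2 and Claim 1 give $\mathbb E\rho(g_0)\le(5+2j)\varepsilon$, and (2) gives the stated risk.

Finally, if $2^j\ge\log_2(2d)$, then $d^{1/(2^{j+2}-2)}\le\sqrt2$, and $64\sqrt2<91$. ∎

## Appendix B: Hardness results

### B.1 Proof of Proposition 1

The construction is a bounded variant of the block examples of Heinrich (2024) and Maiti et al. (2026).

**Construction.** Take $\mathcal X=\{1,\dots,k\}^2$ with point queries, and $\mathcal F=[-1,1]^{\mathcal X}$. The functionals are
$$z_{j,\sigma}(f)=\frac1k\sum_i\sigma_if(j,i),\qquad j\le k,\quad\sigma\in\{-1,1\}^k.$$
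The best value in block $j$ is $v_j=k^{-1}\sum_i|f(j,i)|$.

**Adaptive upper bound.** Let $\gamma=\varepsilon/6$. To *pull* block $j$, choose $i$ uniformly, average $\lceil\gamma^{-2}\rceil$ observations at $(j,i)$, clip to $[-1,1]$ and take the absolute value. The result lies in $[0,1]$, and its mean is within $\gamma$ of $v_j$.

Among $k$ arms with rewards in $[0,1]$, median elimination finds a $\gamma$-optimal arm with probability $1-\gamma$ using $O(k\gamma^{-2}\log(1/\gamma))$ pulls (Even-Dar et al., 2006). The selected block therefore has expected value at least $\max_jv_j-4\gamma$.

Query each coordinate of that block $\lceil\gamma^{-2}\rceil$ times, and output the signs of the averages. This loses at most $2\gamma$ more in expectation, since $|v|-v\operatorname{sign}(v+\xi)\le2|\xi|$.

**Non-adaptive lower bound.** Choose a uniform block, fill it with independent random signs, and set all other values to zero. The optimal value is one. Reveal the chosen block and the exact values of its queried coordinates. At most $N/k$ of its coordinates are queried in expectation, and the others have conditional mean zero. The expected value of the output is thus at most $N/k^2$. ∎

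### B.2 Proof of Theorem 3

The adaptive learner combines hashing with a prefix search, two standard tools for finding heavy hitters (Cormode and Muthukrishnan, 2005). The lower bound reduces to testing linear equations, as in generic group arguments (Shoup, 1997).

**Construction.** Let $\eta=\varepsilon/10$ and $m=\log_2q$. Let $\mathbb F$ be the field with $q$ elements, and fix a bijection $\beta:\mathbb F\to\{-1,1\}^m$. There are two kinds of arm:

- *goal arms* $v\in\mathbb F^q$;
- *probes* $(\tau,c,\pi,i)$, where $\tau\in\mathbb F^q$, $c\in\mathbb F$, $\pi\in\mathbb F^k$ for some $0\le k<q$, and $1\le i\le m$.

For $u\in\mathbb F^q$, define
$$f_u(v)=\mathbf 1[v=u],\qquad f_u(\tau,c,\pi,i)=\eta\,\mathbf 1[\tau^\top u=c]\,\mathbf 1[u_{1:k}=\pi]\,\beta_i(u_{k+1}).$$
The class $\mathcal F=\{\sum_u\theta_uf_u:\|\theta\|_1\le1\}$ satisfies Assumption 1.

The hash condition $\tau^\top u=c$ protects a prefix search from cancellations between positive and negative coefficients. Parallel searches gain little, because all hashes lead to the same prefix.

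**Adaptive upper bound.** Let $T=q+\lceil1/\eta\rceil(qm+1)+1$. To *measure* an arm is to average $\lceil2\eta^{-4}\log(2T/\eta)\rceil$ observations of it. The learner proceeds as follows.

1. Draw $\tau$ uniformly. Measure $(\tau,c,\emptyset,1)$ for every $c$, and keep the $\lceil1/\eta\rceil$ values of $c$ with the largest absolute measurements.
2. For each kept $c$, start with $\pi=\emptyset$. Measure $(\tau,c,\pi,i)$ for all $i\le m$, and append to $\pi$ the symbol whose $\beta$-code is the resulting sign vector. After $q$ repetitions, $\pi$ is a candidate goal arm.
3. Measure all candidates and one fixed probe. Return the one with the largest measurement.

There are at most $T$ measurements, so the sample size is $O(\varepsilon^{-5}q\log^2q)$.

Let $f=\sum_u\theta_uf_u$, let $u^*$ maximize $\theta_u$, and put $c^*=\tau^\top u^*$. Define
$$J=\sum_{u\ne u^*:\ \tau^\top u=c^*}|\theta_u|.$$
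Each $u\ne u^*$ appears in this sum with probability $1/q$, so $\mathbb EJ\le1/q\le\eta^2$. By Markov's inequality and a Gaussian tail bound, with probability at least $1-2\eta$ we have $J\le\eta$ and every measurement is accurate to within $\eta^2$. We work on this event.

*Case (i): $\theta_{u^*}\ge4\eta$.* Then $u^*$ is an optimal arm. In Step 1, the absolute measurement for $c^*$ is at least $\eta(\theta_{u^*}-J)-\eta^2\ge2\eta^2$. Any $c$ with a measurement this large has absolute mean at least $\eta^2$. The absolute means sum to at most $\eta$, so there are at most $1/\eta$ such values. Hence $c^*$ is kept.

In Step 2 with $c=c^*$ and $\pi=u^*_{1:k}$, each measurement is within $2\eta^2$ of $\eta\theta_{u^*}\beta_i(u^*_{k+1})$, so its sign is correct. By induction, $u^*$ is a candidate. The loss is at most $2\eta^2$.

*Case (ii): $\theta_{u^*}<4\eta$.* Every arm has mean at most $4\eta$. Because of the fixed probe, the returned arm has mean at least $-\eta-2\eta^2$. The loss is at most $6\eta$.

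Outside the event, the loss is at most 2. The risk is therefore at most $6\eta+4\eta=\varepsilon$.

**Lower bound for $r$ rounds.** Let $f=f_u$ with $u$ uniform, and consider a learner with $N$ samples and $r$ rounds. Fix its internal randomness and the noise variables $\xi_1,\dots,\xi_N$. Its behavior is then determined by the exact values of $f_u$ at its queries.

We compute these values with a simulator that accesses $u$ in two ways: it may *test* a linear equation, or *read* a coordinate. If the left-hand side of an equation lies in the span of those that have already tested true, the simulator deduces the answer without a test. Consequently, at most $q$ tests return true.

The simulator maintains a known prefix $u_{1:\ell}$, initially empty. For each query in a batch, let $\pi$ be its prefix, with $\pi=v$ for a goal arm $v$.

- If $\pi$ strictly extends the known prefix, the simulator tests $u_{\ell+1}=\pi_{\ell+1}$. On success it increments $\ell$ and repeats, until a test fails or $\ell=|\pi|$.
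- If the query is a probe, the simulator also tests $\tau^\top u=c$.

Each query causes at most two false tests. After processing the batch, the simulator knows which of its strings $\pi$ are prefixes of $u$, and all of these have length at most $\ell$. If $\ell<q$, it now reads $u_{\ell+1}$ and increments $\ell$. This determines $f_u$ at every query in the batch.

The whole run is therefore determined by a string of at most $2N$ false and at most $q$ true answers, together with at most $r$ field elements. Pad these records to exactly those counts. The learner then has at most $\binom{2N+q}{q}q^r$ possible outputs, so
$$\Pr[\text{output}=u]\le\binom{2N+q}{q}q^{r-q}\le\Big(\frac{e(2N+q)}{q^2}\Big)^qq^r.$$
For $N\le q^2/32$ and $q\ge100$, we have $(2N+q)/q^2\le1/12$. For $r\le q/\log_2q$, we have $q^r\le2^q$. The probability is thus at most $(e/6)^q\le2^{-q}$.

This bound remains valid after averaging over the fixed randomness. Every output other than $u$ has loss at least $1-\eta$, so the risk is at least $(1-\eta)(1-2^{-q})\ge4/5$. ∎

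### B.3 Proof of Proposition 2

We use a tree construction of a familiar kind (Novak, 1995; Amin et al., 2011). Let $\eta=\varepsilon/10$. The arms are the binary strings of length at most $L$. For a leaf $u\in\{0,1\}^L$, let $f_u$ equal 1 at $u$, $\eta$ at the proper prefixes of $u$, and zero elsewhere. The two classes are $\operatorname{conv}\{f_u\}$ and $\{\pm f_u\}$.

**Adaptive upper bound.** In both classes, the absolute means on any internal level sum to $\eta$. If the best leaf has mean at least $4\eta$, each of its proper prefixes has mean at least $4\eta^2$.

The learner descends the tree, measuring the children of the retained nodes to accuracy $\eta^2$ and retaining the $\lceil1/\eta\rceil$ largest. At most $1/(2\eta)$ nodes on an internal level can have measurement at least $3\eta^2$, so those prefixes are never discarded. The learner returns the best of the measured leaves and the root. This takes $O(L/\eta)$ measurements, and the case analysis in Appendix B.2 gives risk at most $\varepsilon$.

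**Non-adaptive lower bound.** Take $f=f_u$ with $u$ uniform, and fix the noise and the learner's randomness. The exact answers are determined by the longest queried prefix of $u$, if there is one. Hence there are at most $N+1$ possible outputs, and the risk is at least $(1-\eta)(1-(N+1)2^{-L})$. For $1\le N<2^{L-2}$, this exceeds $1/2$. ∎

## Appendix C: Auxiliary results

**(F1) Information bound.** For random variables $Z,U$ and any fixed probability measure $\bar Q$, we have $I(Z;U)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(U\mid Z)\|\bar Q)$.

**(F2) Donsker–Varadhan inequality.** Suppose that $\Psi(U,Z)$ is integrable and $\mathbb E_Ze^{\Psi(u,Z)}\le1$ for every fixed $u$. Then $\mathbb E\Psi(U,Z)\le I(U;Z)$.

**(F3) Pinsker's inequality.** For probability measures $P$ and $Q$, we have $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.

**(F4) Minimax theorem (Fan, 1953).** Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $B$ be a convex set. If $\Lambda:A\times B\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\sup_A\inf_B\Lambda=\inf_B\sup_A\Lambda$.
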